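# Non-Uniqueness for the Viscous Tank-Liquid System with Surface Tension at Small Ohnesorge Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional viscous Saint-Venant model of a moving tank with the full curvature in the surface tension term. Karafyllis, Vokos and Krstic stabilized this model by feedback in the norm of $H^1\times L^2$. We prove that the closed loop is ill-posed in their state space when the Ohnesorge number $\mathrm{Oh}$ is below an absolute, non-explicit constant. Every neighborhood of the equilibrium then contains a state, with a Lipschitz surface and the liquid at rest, from which a continuum of global solutions starts. These solutions are smooth for $t>0$, are spill-free, satisfy the energy equality and have slopes of order $\sqrt{\mathrm{Oh}}$. Conversely, among solutions with bounded slope and velocity, uniqueness holds if the slopes are below an explicit threshold of the same order, or if viscosity dominates surface tension.

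## 1 Introduction

Moving a tank to a prescribed position, with the liquid ending at rest, is a basic control problem for the Saint-Venant equations. For the inviscid model, local controllability was proved by Coron [5]. For the nonlinear viscous model, Karafyllis and Krstic [2] obtained spill-free stabilization by means of a Control Lyapunov Functional (CLF). Wall friction and output feedback were treated in [3, 4].

In [1], Karafyllis, Vokos and Krstic added surface tension and kept the exact curvature of the free surface. They showed that the feedback law remains stabilizing for every value of the surface tension coefficient. Their theorem is an estimate for classical solutions, and they list existence and uniqueness for the closed loop as an open problem.

Much of the analysis of one-dimensional capillary fluids, for example [7, 8, 9], concerns a capillary energy that is quadratic in the slope. The top-order coefficients then depend only on the liquid level, which the Bresch–Desjardins functional [6] helps to control. With the exact curvature they depend on the slope, and the CLF does not control the slope pointwise.

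In this paper we show that this difference destroys uniqueness. For small Ohnesorge number, we construct Lipschitz initial states, arbitrarily close to the equilibrium, that have a continuum of global solutions. The solutions are smooth for positive time and stay far from both the bottom and the rim. The control input vanishes along them, so the result also applies to the unforced equations. We also prove a uniqueness theorem. It shows that a restriction on the Ohnesorge number is necessary, and that the slopes in our examples have the smallest possible order.

Several ideas come from work on the Navier–Stokes equations. Jia and Šverák [10] proposed deriving non-uniqueness from the instability of a self-similar solution. This was carried out with a force in [11], transferred to bounded domains by gluing in [12], and carried out without a force, with computer assistance, in [13]. Constructions that pass information through infinitely many scales appear in [14, 15, 16]. See also [17] for compressible flows and [18] for parabolic systems. Apart from the dyadic model [14], these works concern two or more space dimensions. We know of no earlier example of non-uniqueness for an unforced one-dimensional viscous fluid with density bounded away from zero and solutions that are smooth for $t>0$.

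We follow the general plan of [10] and the gluing idea of [12]. The new ingredients are the unstable solution and the proof of its instability, which uses no numerical computation. The solution is a discretely self-similar family of weak capillary wave packets, arranged as an infinite chain of parametric amplifiers. The packets are built by resonant geometric optics, as in [19]. Resonances between three waves and one, for a quadratic dispersion law, are familiar from elastic plates [20].

Section 2 describes the system. Section 3 states the results and explains the mechanism. Section 4 contains the proofs, and Section 5 lists what remains open.

### Notation

* $\|\cdot\|_p$ is the norm of $L^p$ in the space variable, and $H^k$, $H^1_0$ are the usual Sobolev spaces.
* $\psi(D)$ is the Fourier multiplier with symbol $\psi$. The Fourier transform is unitary.
* Operators on complex-valued functions are in general only real-linear. Spectral notions refer to their complexifications.

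## 2 The Control Problem

Let $\xi$ and $w$ be the position error and the velocity of a tank of length $L$. Let $h$ be the liquid level and $v$ the liquid velocity relative to the tank. With $\phi(p)=p/\sqrt{1+p^2}$, the model of [1] is

$$\dot\xi=w,\qquad \dot w=-f,\qquad h_t+(hv)_x=0,\tag{1}$$

$$(hv)_t+\left(hv^2+\tfrac12gh^2\right)_x-\sigma h\,\phi(h_x)_{xx}=\mu(hv_x)_x+hf,\tag{2}$$

$$v=h_x=0\ \text{ at }x=0,L,\qquad \int_0^Lh\,dx=m.\tag{3}$$

The constants $g,\mu,\sigma>0$ are gravity, kinematic viscosity and surface tension divided by density. We set

$$h^*=\frac mL,\qquad \mathrm{Oh}=\frac{\mu}{\sqrt{\sigma h^*}}.$$

The walls have height $H_{\max}>h^*$. We consider all feedback laws

$$f=\gamma_1\xi+\gamma_2w+\gamma_3\int_0^Lhv\,dx+\gamma_4\big(h(t,L)-h(t,0)\big)\tag{4}$$

with real gains. They include the law of [1] and the open loop $f=0$.

The state space $\mathcal X$ of [1] consists of the $(\xi,w,h,v)$ with $h\in H^1$, $0<h<H_{\max}$, $\int h=m$, and $v$ continuous and zero at the walls. It carries the metric of $\mathbb R^2\times H^1\times L^2$. By [1, Theorem 1 and Proposition 1], for suitable gains every classical solution that starts near $(0,0,h^*,0)$ in $\mathcal X$ converges to this point exponentially. By [1, Lemma 2], the mechanical energy

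$$E=\int_0^L\left(\tfrac12hv^2+\tfrac g2(h-h^*)^2+\sigma\big(\sqrt{1+h_x^2}-1\big)\right)dx$$

of a classical solution satisfies

$$\dot E=-\mu\int_0^Lhv_x^2\,dx+f\int_0^Lhv\,dx.\tag{5}$$

**Definition.** A *regular solution* is a continuous map $(\xi,w,h,v):[0,\infty)\to\mathbb R^2\times H^1\times L^2$ with $h>0$ and the following properties:

* it is of class $C^\infty$ for $t>0$, up to the walls, and satisfies (1)–(4) there;
* for every $T>0$, the functions $h_x$ and $v$ are bounded on $(0,T)\times[0,L]$ and belong to $L^2(0,T;H^1)$.

By continuity, a regular solution satisfies the integrated form of (5) down to $t=0$. The same holds for the Bresch–Desjardins identity in [1, Lemma 2].

## 3 The Main Results

### 3.1 Non-uniqueness

**Theorem 1 (Non-uniqueness near the equilibrium).** *There are absolute constants $\mathrm{Oh}_0,C_*>0$ with the following property. Let $g,\mu,\sigma,L,m>0$ satisfy $\mathrm{Oh}<\mathrm{Oh}_0$. Let $H_{\max}>h^*$, $\Delta>0$ and the gains in (4) be arbitrary.*

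*Then there is a Lipschitz function $h_0$, smooth except at two interior points, such that $(0,0,h_0,0)\in\mathcal X$ is the initial state of a continuum of distinct regular solutions of (1)–(4). Each of them satisfies, for all $t\ge0$,*

$$\|h-h^*\|_{H^1}+\|v\|_2<\Delta,\qquad 0<h<H_{\max},\qquad \|h_x\|_\infty\le C_*\sqrt{\mathrm{Oh}}.$$

*The four quantities measured in (4) vanish identically along each of them.*

**Remarks on Theorem 1.**

1) The function $h_0$ is not $C^1$, so the solutions are classical in the sense of [1] only for $t>0$. The stability theorem of [1] applies from any positive time. For small $\Delta$, all the solutions therefore converge exponentially.

2) The theorem has a consequence for smooth solutions. Take two of the solutions, which differ at some time $T$, and shift them in time by $1/n$. This gives two sequences of $C^\infty$ solutions whose initial states have the same limit in $\mathcal X$ and whose states at time $T$ have different limits. Hence no continuous semiflow on a neighborhood of the equilibrium in $\mathcal X$ can agree with all classical solutions.

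3) The constant $\mathrm{Oh}_0$ comes from a compactness argument, and we give no numerical value for it. The construction uses wavelengths much smaller than the depth. It is a statement about the model, not a prediction for a particular liquid.

### 3.2 Uniqueness

**Theorem 2.** *Consider two regular solutions with the same initial state, both satisfying $h\le H$ and $|h_x|\le P$. They coincide if*

$$\sqrt{\sigma H}\,\Big(1-(1+P^2)^{-3/4}\Big)<\mu.\tag{6}$$

**Remarks on Theorem 2.**

1) The proof works on any finite time interval. Hence spill-free regular solutions are unique when $\sigma H_{\max}\le\mu^2$.

2) Condition (6) holds whenever $P^2<\frac43\mu/\sqrt{\sigma H}$. The order $\sqrt{\mathrm{Oh}}$ in Theorem 1 is therefore optimal.

3) If $\phi(h_x)_{xx}$ is replaced by $h_{xxx}$, the same proof gives uniqueness of regular solutions for all $\mu,\sigma>0$. Thus the non-uniqueness is caused by the exact curvature.

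### 3.3 The mechanism

A short capillary wave with wavenumber $k$ has frequency proportional to $k^2$. It lives for about $1/\mathrm{Oh}$ periods, whatever the value of $k$. Waves with slope of order $\sqrt{\mathrm{Oh}}$ therefore interact appreciably at every scale. We use the resonance

$$4+12+(-3)=13,\qquad 4^2+12^2+(-3)^2=13^2.$$

When two packets with wavenumbers $13$ and $-3$ cross, they turn a weak signal with wavenumber $12$ into a stronger one with wavenumber $4$. The initial surface contains a copy of this pair of packets at every scale $3^{-j}$. The copies are placed so that each output signal arrives at the next larger crossing. A signal can then grow from zero at $t=0$, and its amplitude is not determined by the initial state.

## 4 Proofs

### 4.1 The mass coordinate

Use $y=\int_0^xh\,dx\in[0,m]$ as space variable, and let $p=h_x=hh_y$ be the slope. The equations for the liquid become

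$$h_t=-h^2v_y,\qquad p_t=-h^3v_{yy}-3hpv_y,\tag{7}$$

$$v_t=h^2\big(\mu v+\sigma\phi(p)\big)_{yy}+p\big(2\mu v+\sigma\phi(p)\big)_y-gp+f,\tag{8}$$

with $p=v=0$ at both ends.

**Proof of Theorem 2.** We have $h_t=-(h^2v)_y+2pv$ and $v_t=S_y+f$, where

$$S=\big(h^2(\mu v+\sigma\phi(p))\big)_y-2p\big(\mu v+\sigma\phi(p)\big)+\frac{\sigma}{\sqrt{1+p^2}}-\frac g2h^2.$$

Fix a finite time interval. For the two solutions, put

$$\eta=h_1-h_2,\qquad \Psi=\int_0^t\big(S_1-S_2+(f_1-f_2)y\big)\,ds,\qquad \theta=(1+P^2)^{-3/4}.$$

Then $\Psi_y=v_1-v_2$ and $p_1-p_2=h_1\eta_y+O(|\eta|)$. Also $\phi(p_1)-\phi(p_2)=a(p_1-p_2)$ with $\theta^2\le a\le1$. Therefore

$$\eta_t=-(h_1^2\Psi_y+R_1)_y+R_2,\qquad \Psi_t=\big(h_1^2(\mu\Psi_y+\sigma h_1a\eta_y)+R_3\big)_y+R_4.$$

Both fluxes vanish at the ends, and

$$|R_1|+|R_3|\le C|\eta|,\qquad |R_2|+|R_4|\le C\big(|\eta|+|\eta_y|+|\Psi_y|+|f_1-f_2|\big).$$

In the spirit of the circle criterion, define

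$$\mathcal E=\frac12\int_0^m\big(\Psi^2+(\Psi+\mu\eta)^2+2\theta\sigma h_1\eta^2\big)dy+(\xi_1-\xi_2)^2+(w_1-w_2)^2.$$

By (4), $|f_1-f_2|\le C(\mathcal E^{1/2}+\|\Psi_y\|_2+\|\eta_y\|_2)$. Differentiate $\mathcal E$ and integrate by parts, using the divergence form of $(h_1)_t$ for the weight. This gives

$$\begin{aligned}\dot{\mathcal E}\le{}&-\int_0^mh_1^2\Big(\mu\Psi_y^2+2\sigma h_1(a-\theta)\Psi_y\eta_y+\mu\sigma h_1a\,\eta_y^2\Big)dy\\&+C\mathcal E^{1/2}\big(\mathcal E^{1/2}+\|\Psi_y\|_2+\|\eta_y\|_2\big).\end{aligned}$$

For $a\in[\theta^2,1]$ we have $(a-\theta)^2\le(1-\theta)^2a$. By (6), the quadratic form is uniformly positive definite. Hence $\dot{\mathcal E}\le C\mathcal E$. Since $\mathcal E(0^+)=0$, the solutions coincide. $\square$

### 4.2 The small-scale equation

The rest of Section 4 proves Theorem 1. Choose units in which $h^*=\sigma=1$, so that $m=L$ and $\mu=\mathrm{Oh}$.

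We solve (7)–(8) with $f=0$ on $(0,L/2)$, with $p=v=0$ at both ends. We then extend $h$ evenly and $p,v$ oddly across $L/2$. With $\xi=w=0$, all four quantities in (4) vanish, so the result solves the closed-loop system.

Let $\ell>0$ be a small length. Put $y=L/4+\ell x$ and replace the time by $2\ell^2t/\mu$. From now on $t,x$ denote these new variables, and $x\in I=(-\frac L{4\ell},\frac L{4\ell})$. Define

$$\varepsilon=\frac{\mu}{\sqrt{4-\mu^2}},\qquad \sqrt\varepsilon\,u=(1+i\varepsilon)p+\frac{2i\varepsilon}{\mu}v,\qquad X=\varepsilon x,\qquad d=|X|+\sqrt t.$$

Equations (7)–(8) become

$$\mathcal M(u):=u_t-\Big(1+\frac i\varepsilon\Big)u_{xx}+i\,\mathcal N(\operatorname{Re}u)_{xx}=\mathcal S(u),\qquad \frac1h=\frac1{h_0}+\frac{2\ell}{\mu}\int_0^tv_x\,ds.\tag{9}$$

Here

$$\mathcal N(a)=(1+\varepsilon^2)\varepsilon^{-3/2}\big(\sqrt\varepsilon a-\phi(\sqrt\varepsilon a)\big)=a^3\big(\tfrac12+O(\varepsilon)\big),$$

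with all derivatives, on bounded sets. The term $\mathcal S(u)$ is a linear combination, with coefficients depending only on $\varepsilon$, of

$$(h^3-1)v_{xx},\quad (h^2-1)(\mu v+\phi(p))_{xx},\quad \ell hpv_x,\quad \ell p(2\mu v+\phi(p))_x,\quad \ell^2gp.\tag{10}$$

We first take $\varepsilon$ small and then $\ell$ small. Constants $C,c$ are independent of $\varepsilon,\ell,g,L$. Constants $C'$ may depend on $\varepsilon,g,L$, but not on $\ell$.

Let $\Omega$ be $\mathbb R$ or an interval of length at least one. For a compact time interval $J$, set

$$Y(J)=C(J;H^1_0(\Omega))\cap L^2(J;H^2(\Omega)),\qquad Z(J)=L^2(J\times\Omega).$$

The space $Y(J)$ is an algebra. For an unknown $r$ and a source $F$, define

$$r_j(t,x)=r(9^{-j}t,3^{-j}x),\qquad F_j(t,x)=9^{-j}F(9^{-j}t,3^{-j}x).$$

For $\beta\ge1$ and $T\le9$ a power of $9$, let

$$\|r\|_{Y_\beta(T)}=\sup_{9^{1-j}\le T}\beta^j\|r_j\|_{Y([1,9])},\qquad \|F\|_{Z_\beta(T)}=\sup_{9^{1-j}\le T}\beta^j\|F_j\|_{Z([1,9])}.$$

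Elements of $Y_\beta(T)$ are required to be continuous from $(0,T]$ to $H_0^1$. They are bounded and satisfy $\|r(t)\|_2=O(t^{1/4})$. In particular they have zero initial value.

For real $V$, let

$$\mathcal L_Vr=r_t-(1+i/\varepsilon)r_{xx}+i(V\operatorname{Re}r)_{xx}.$$

**Lemma 1.** *Let $V$ be smooth on $J\times\Omega$, where $J=[t_0,t_1]$, and zero near $\partial\Omega$. Assume $|V|+|V_x|+|V_{xx}|+\varepsilon|V_t|\le M$ and $\varepsilon M\le\frac12$. Then the Dirichlet problem for $\mathcal L_Vr=F$ is well posed. The following hold with $C$ depending only on $M$ and an upper bound for $|J|$.*

*(a) If $F=\tilde F+G_x$, then*
$$\|r\|_{L^\infty L^2\cap L^2H^1}\le C\big(\|r(t_0)\|_2+\|\tilde F\|_{L^1L^2}+\|G\|_{Z(J)}\big).$$

*(b) We have*
$$\|r\|_{Y(J)}\le C\big(\|r(t_0)\|_{H^1}+\|F\|_{Z(J)}\big),\qquad \|(t-t_0)r\|_{Y(J)}\le C\big(\|r(t_0)\|_2+\|F\|_{Z(J)}\big).$$

*(c) If $J=[0,T]$, $1\le\beta\le3$ and $F\in Z_\beta(T)$, there is exactly one solution in $Y_1(T)$. It satisfies $\|r\|_{Y_\beta(T)}\le C\|F\|_{Z_\beta(T)}$.*

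**Proof.** On an interval, use the odd periodic extension. For $r=a+ib$ and $F=0$, the equation is the parabolic system

$$a_t=a_{xx}-\varepsilon^{-1}b_{xx},\qquad b_t=b_{xx}+\varepsilon^{-1}\big((1-\varepsilon V)a\big)_{xx}.\tag{11}$$

The terms of size $1/\varepsilon$ cancel in the identity

$$\frac12\frac d{dt}\int\big((1-\varepsilon V)a^2+b^2\big)+\int\big((1-\varepsilon V)a_x^2+b_x^2\big)=-\frac\varepsilon2\int(V_t+V_{xx})a^2.\tag{12}$$

Adding the source and using Gronwall's inequality gives (a).

The derivative $r_x$ solves the same equation with source $(F-i(V_xa)_x)_x$. This gives the first estimate in (b). Applying that estimate to $(t-t_0)r$ gives the second.

For (c), note that $\int_0^{9^{1-j}}\|F\|_2\,dt\le C3^{-j/2}\beta^{-j}\|F\|_{Z_\beta}$. By (a), the solution with zero initial value satisfies $\sup_{t\le9}\|r_j(t)\|_2\le C\beta^{-j}\|F\|_{Z_\beta}$. Now apply (b) to $r_j$ on $[1/9,9]$. Uniqueness follows from (a) by letting $t_0\to0$. $\square$

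### 4.3 The chain of amplifiers

For $N\in3^{\mathbb Z}$, call $\pm3N,\pm13N$ the *pumps* of level $N$, and $4N$ the *signal* of level $N$. Let $\mathcal P$ be the set of all pumps and $\mathcal G$ the set of all signals. Put $\vartheta_k=kx-k^2t/\varepsilon$.

**Lemma 2.** *Suppose $\pm\vartheta_{k_1}\pm\vartheta_{k_2}\pm\vartheta_{k_3}\pm\vartheta_{k_4}\equiv0$, where at least three of the real numbers $k_j$ lie in $\mathcal P\cup\mathcal G\cup(-\mathcal G)$. Then either the terms cancel in pairs, or the relation is*

$$\vartheta_{4N}+\vartheta_{12N}+\vartheta_{-3N}=\vartheta_{13N},\qquad |N|\in3^{\mathbb Z}.$$

**Proof.** The signs cannot all be equal. If there are two of each sign, the two pairs have the same sum and the same sum of squares, so they coincide.

Otherwise we may assume $k_1+k_2+k_3=k_4$ and $k_1k_2+k_2k_3+k_3k_1=0$. All four numbers are rational. None is zero, since one zero would force a second. Hence $\sum_{j\le3}1/k_j=0$. After reordering,

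$$(k_1,k_2,k_3,k_4)=s\,(ac,\;bc,\;-ab,\;e),\qquad c=a+b,\quad e=a^2+ab+b^2,$$

where $s$ is rational and $a\le b$ are coprime positive integers.

Write $[q]$ for $|q|$ with all factors $3$ removed. Three of the $[k_j]$ lie in $\{1,4,13\}$. The corresponding three integers among $ac,bc,ab,e$ have no common factor, so $[s]$ is an integer. They include an even integer, so $[s]\in\{1,2\}$. They also include an odd integer, so $[s]=1$. It follows that the even member of $\{a,b,c\}$ has reduced value $4$.

Suppose $e$ is one of the three. Since $e\ge3$ is odd and $9\nmid e$, we have $e\in\{3,13,39\}$. Then $(a,b)$ is $(1,1)$, $(1,3)$ or $(2,5)$, and only $(1,3)$ has the required even member.

Suppose $e$ is not one of the three. Then both odd members of $\{a,b,c\}$ are powers of $3$. Pairwise coprimality and $a+b=c$ again force $(a,b)=(1,3)$. $\square$

We now place the packets. For a pump or signal $k$ of level $N$, set

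$$X_{\pm13N}=\frac{12}N,\qquad X_{\pm3N}=\frac{76}N,\qquad X_{4N}=\frac{48}N,\qquad \zeta_k=\frac N\delta\,(X-X_k-2kt),$$

where $0<\delta<1/10$. The four lines $\zeta_k=0$ with $k=13,-3,12,4$ meet at $(t,X)=(2,64)$. No other pump line passes through this point, as one sees by solving $12/N\pm52N=64$ and $76/N\pm12N=64$.

Let $K>0$, and let $\alpha:\mathbb R\to[0,1]$ vanish outside $(-1,1)$. Put

$$\rho_k=\frac K\delta e^{-2k^2t}\alpha(\zeta_k)^2\quad(k\in\mathcal P),\qquad \rho_k=0\quad(k\in\mathcal G),\qquad \rho=\sum_k\rho_k,$$

$$\Theta_k(t,X)=\frac{3k^2}{16}\int_0^t(2\rho-\rho_k)\big(s,X-2k(t-s)\big)\,ds.$$

On the strip $|\zeta_k|\le1$ we have

$$c\le|k|d\le C(1+k^2t).\tag{13}$$

In particular $\rho$ is bounded. For $\lambda\in[0,1]$ and $k\in\mathcal P$, define

$$A_k=\sqrt{\lambda\rho_k}\,\exp\big(i\lambda\Theta_k+i\operatorname{sgn}(k)\,l_k(\zeta_k)\big).$$

Here $l_{\pm3N}=l_3$ and $l_{\pm13N}=l_{13}$ are two real affine functions. Then $A_{-k}=\overline{A_k}$ at $t=0$, and

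$$(\partial_t+2k\partial_X+k^2)A_k=\tfrac{3i}{16}\lambda k^2(2\rho-\rho_k)A_k.\tag{14}$$

With $\Gamma_{4N}=A_{13N}\overline{A_{-3N}}$, the signals will obey

$$(\partial_t+2s\partial_X+s^2)B_s=\tfrac{3i}8s^2\big(\lambda\rho B_s+\Gamma_s\overline{B_{3s}}+\Gamma_{s/3}\overline{B_{s/3}}\big),\qquad s\in\mathcal G.\tag{15}$$

All these objects are invariant under $(k,t,X)\mapsto(k/3,9t,3X)$.

On the time interval $[9^n,9^{n+1}]$, system (15) couples only the two signals $12\cdot3^{-n}$ and $4\cdot3^{-n}$. Its solutions in $L^2$ are therefore unique. Let $B_{12}(1)=B$, let all other signals vanish at $t=1$, and define $(\mathcal KB)(X)=B_4(9,3X)$. By scale invariance,

$$B_{12\cdot3^{-n}}(9^n,3^nX)=(\mathcal K^nB)(X).\tag{16}$$

**Lemma 3.** *One can choose $K,\delta,l_3,l_{13}$, a function $\alpha\in C_c^\infty(-1,1)$ and $\lambda_0<1$ so that $\mathcal K$ has spectral radius greater than $3$ on $L^2(\mathbb R)$ for every $\lambda\in[\lambda_0,1]$.*

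**Proof.** Write $B_s=b_se^{-s^2t+i\lambda\Theta_s}$ and use $(\zeta_{12},\zeta_4)$ as coordinates. For $1\le t\le9$,

$$\partial_{\zeta_4}b_{12}=\tfrac{27}8e^{128t}G\,\overline{b_4},\qquad -\partial_{\zeta_{12}}b_4=\tfrac18e^{-128t}G\,\overline{b_{12}},\qquad G=i\delta\,\Gamma_4e^{-i\lambda(\Theta_4+\Theta_{12})}.\tag{17}$$

Both derivatives point forward in time. The function $G$ is supported in

$$\Pi=\{|\zeta_{13}|\le1,\ |\zeta_{-3}|\le1\}.$$

In the new coordinates, $\Pi$ is a parallelogram centered at the origin and independent of $\delta$.

The operator $\mathcal K$ is similar to the map from the incoming $b_{12}(\zeta_{12})$ to the outgoing $b_4(\zeta_4)$. Picard iteration of (17) represents this map as an integral operator acting on $\overline{b_{12}}$. Its kernel is bounded, has compact support, and is given by a series with factorial convergence. The operator is thus compact. By dominated convergence, it varies continuously in norm when the coefficients in (17) converge boundedly almost everywhere.

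First take $\lambda=1$ and $\alpha=\mathbf 1_{(-1,1)}$. We claim that, for $k\in\{13,-3,12,4\}$,

$$\Theta_k=\text{an affine function}+O(K\delta)\quad\text{on }\Pi.\tag{18}$$

For $k'\ne k$, the ray in the definition of $\Theta_k$ lies in the strip of $k'$ during a time interval $[s_-,s_+]$. The endpoints are affine in $(t,X)$. For $k'\ne\pm k$ they satisfy, uniformly in $k'$,

$$s_\pm=s_{k'}(1+O(\delta)),\qquad s_{k'}=\frac{X_{k'}-X_k}{2(k-k')}\ne0.$$

The numbers $s_{k'}$ accumulate only at $0$ and $\pm\infty$, and they equal $2$ only for $k'\in\{13,-3\}$. For small $\delta$, the set $[s_-,s_+]\cap[0,t]$ therefore has one form throughout $\Pi$:

* it is $[s_-,t]$ if $k'\in\{13,-3\}$;
* it is $[0,s_+]$ if $k'=-k$;
* it is always $[s_-,s_+]$, or always empty, in the other cases.

So the contribution of $k'$ is smooth on $\Pi$, with second derivatives in $(t,X)$ bounded by $CK\delta^{-1}e^{-c|k'|}$. Only finitely many pumps with $|k'|\le1$ contribute. The contribution of $k'=k$ is a smooth function of $t$ with the same bound. Since $\Pi$ has diameter $O(\delta)$ in $(t,X)$, claim (18) follows.

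Every affine function of $(t,X)$ has the form $l_{13}(\zeta_{13})+l_3(\zeta_{-3})$. We can thus arrange that $\arg G=O(K\delta)$. As $\delta\to0$, we get $G\to Ke^{-356}\mathbf 1_\Pi$ and $t\to2$ on $\Pi$.

In the limit, every term of the Picard series has a nonnegative kernel. The first kernel is $c_0K\mathbf 1_\Pi$, with an absolute $c_0>0$. Choose $a>0$ with $[-a,a]^2\subset\Pi$. The limit operator maps $\mathbf 1_{[-a,a]}$ to a function that is at least $2ac_0K\,\mathbf 1_{[-a,a]}$. Fix $K$ with $2ac_0K=4$. By positivity, the spectral radius of the limit is at least $4$.

The spectral radius is continuous at compact operators. We fix $\delta$ small, then choose a smooth $\alpha$ close to $\mathbf 1_{(-1,1)}$, and finally choose $\lambda_0$ close to $1$. $\square$

These choices do not involve $\varepsilon$, and they are fixed from now on. Define

$$u^0=\sum_{k\in\mathcal P}A_k(t,X)e^{i\vartheta_k},\qquad V=\tfrac32(\operatorname{Re}u^0)^2,\qquad \mathcal L=\mathcal L_V.$$

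The function $u^0(0,\cdot)$ is real. We call a function $u$ *self-similar* if $u(9t,3x)=u(t,x)$.

**Lemma 4.** *There is a self-similar $u^a$ with $u^a(0)=(1+i\varepsilon)u^0(0)$ such that, for $j\le2$ and $\lambda\in[0,1]$,*

$$|\partial_x^ju^0|\le Cd^{-j},\qquad \varepsilon|u^0_t|\le Cd^{-2},\qquad |\partial_x^j(u^a-u^0)|\le C\varepsilon d^{-j},\qquad |\mathcal M(u^a)|\le C\varepsilon d^{-2}.\tag{19}$$

*The same construction with only the pumps of level $N\ge1$ gives functions $\hat u^0,\hat u^a$. They satisfy (19) with an additional factor $e^{-t-c|X|}$, and they equal $u^0,u^a$ for $|X|\le3$, $t\le1/9$.*

**Proof.** By (13), $|\partial_X^j\rho|\le C_jd^{-j}$. The ray defining $\Theta_k$ stays in the strip of $k$, so $|\partial_X^j\Theta_k|\le C_j|k|^jk^2t$ there. Using (13) and (14), we obtain

$$|\partial_t^n\partial_X^jA_k|\le C_{n,j}\,d^{-2n-j}e^{-c|k|d-k^2t/2}\,\mathbf 1_{|k|d\ge c}.\tag{20}$$

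The pumps form finitely many geometric sequences. Hence (20) can be summed over $k$, even after multiplication by any power of $|k|d$. This gives the first two bounds in (19) and justifies the series below.

Expand $\frac12(\operatorname{Re}u^0)^3=\frac1{16}(u^0+\overline{u^0})^3$ into terms with phases $\kappa x-\omega t/\varepsilon$. By Lemma 2, the terms with $\omega=\kappa^2$ add up to

$$\tfrac3{16}\lambda\sum_k(2\rho-\rho_k)A_ke^{i\vartheta_k}.$$

Equation (14) cancels their leading contribution to $\mathcal M(u^0)$. Therefore

$$\mathcal M(u^0)=\sum G\,e^{i(\kappa x-\omega t/\varepsilon)}+O(\varepsilon d^{-2}).$$

The sum runs over the triples with $\omega\ne\kappa^2$. Each $G$ is $-i\kappa^2/16$ times a product of three amplitudes or their conjugates.

The number $\kappa^2-\omega$ is a nonzero integer multiple of the square of the smallest level involved. By (13), $|\kappa^2-\omega|\ge cd^{-2}$ on the support of $G$. Set

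$$u^a=(1+i\varepsilon)u^0+\varepsilon\sum\frac{iG}{\kappa^2-\omega}\Big(e^{i(\kappa x-\omega t/\varepsilon)}-e^{i\vartheta_\kappa}\Big).$$

The new sum vanishes at $t=0$. When $\partial_t-i\varepsilon^{-1}\partial_x^2$ acts on its exponentials, it cancels the sum in $\mathcal M(u^0)$. By (20), all other new terms are $O(\varepsilon d^{-2})$. This proves (19).

For the truncated family we have $|k|\ge3$, and (20) gives the additional decay. For $t\le1/9$, the discarded strips lie in $X>30$. A pump ray that reaches $|X|\le3$ by that time stays in $X<30$. So the two constructions agree in the stated region. $\square$

### 4.4 The linearized equation

In this subsection $\Omega=\mathbb R$. For solutions of $\mathcal Lr=0$, define

$$\Phi(T):r(1)\mapsto r(T),\qquad \mathcal T:r(1,\cdot)\mapsto r(9,3\,\cdot).$$

By Lemma 1 and (19), $\mathcal T:L^2\to H^1$ is bounded uniformly in $\varepsilon$ and $\lambda$. By self-similarity, $\mathcal T^nr(1)=r(9^n,3^n\cdot)$.

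We use the envelopes

$$B_k[r](t,X)=\varepsilon^{-1/2}\,r\,e^{-i\vartheta_k},\qquad k\in\mathbb R.$$

The norm of $B_k[r]$ in $L^2(dX)$ equals that of $r$ in $L^2(dx)$. We also use the expansion

$$V=\tfrac34\lambda\rho+\sum W(t,X)e^{i(\kappa x-\omega t/\varepsilon)},\qquad (\kappa,\omega)=\pm(k,k^2)\pm(k',k'^2)\ne(0,0),\tag{21}$$

where $k,k'\in\mathcal P$. Each $W$ is smooth, independent of $\varepsilon$, and compactly supported in $X$ on bounded time intervals. It satisfies $|W|\le Ce^{-(k^2+k'^2)t}$. The series converges uniformly on bounded sets of $(t,X)$ with $t\ge1$.

The next lemma is the main estimate. Its constant does not grow with $T$.

**Lemma 5.** *There is $C_0$ with the following property. For every $T>1$ there are $n_T$ and $\varepsilon_T>0$ such that, for $\varepsilon<\varepsilon_T$ and $\lambda\in[0,1]$, the operator $\Phi(T)$ has norm at most $C_0$ on a closed real subspace of $L^2$ of codimension at most $n_T$.*

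**Proof.** *Step 1: resonant wavenumbers.* With each term of (21), associate the nonzero polynomials

$$P_1(z)=(z+\kappa)^2-z^2-\omega,\qquad P_2(z)=z^2+(\kappa-z)^2-\omega.$$

Let $\mathcal Z$ be the countable set of their real roots. A multiple root occurs only for $P_2$, at $z=\kappa/2$, when $\kappa^2=2\omega$. This requires either the phase $\vartheta_k+\vartheta_{k'}$ with $k=k'$, or the phase $\vartheta_k-\vartheta_{k'}$ with $k=-3k'$. So each double root $z$ comes from a bounded number of terms, and these terms satisfy $|W|\le Ce^{-z^2t}$.

*Step 2: a limit measure.* Suppose the lemma fails for some $T$, with the value of $C_0$ fixed in Step 5. Enumerate the functionals

$$r(1)\mapsto\iint B_z[r]\,\varphi\,dX\,dt,$$

where $z\in\mathcal Z$ and $\varphi$ runs over a countable dense subset of $L^2((1,T)\times\mathbb R)$. By annihilating more and more of them, we obtain a sequence of solutions with $\varepsilon\to0$, $\lambda$ convergent, and

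$$\|r(1)\|_2=1,\qquad \|r(T)\|_2>C_0,\qquad B_z[r]\rightharpoonup0\ \text{ for all }z\in\mathcal Z.\tag{22}$$

For real $\psi\in C_c^\infty$, the function $t\mapsto\int\psi|\hat r|^2dk$ is uniformly Lipschitz, because the term of size $1/\varepsilon$ drops out. Along a subsequence, $|\hat r(t)|^2dk$ thus converges vaguely to a measure $\nu_t$ for every $t\in[1,T]$. We have $\nu_1(\mathbb R)\le1$. Since $r(T)$ is bounded in $H^1$, we also have $\nu_T(\mathbb R)\ge C_0^2$.

Fix a real even $\psi\in C_c^\infty(\mathbb R)$ and $0\le\eta\in C_c^\infty(1,T)$. With $r=a+ib$, system (11) gives

$$-\int\eta'\,\|\psi(D)r\|_2^2\,dt\le2|\mathcal J(V)|,\qquad \mathcal J(U)=\iint\eta\,Ua\,\psi(D)^2b_{xx}\,dx\,dt.\tag{23}$$

In Steps 3 and 4, constants may depend on $T,\psi,\eta$. Clearly $|\mathcal J(U)|\le C\|U\|_\infty$.

*Step 3: slowly varying potentials.* Commuting $U$ with $\psi(D)$ costs $C\|U_x\|_\infty$. By (11), $b_{xx}=\varepsilon(a_{xx}-a_t)$. After commuting, the term with $a_t$ is a multiple of $\varepsilon\iint\eta U\partial_t(\psi(D)a)^2$, which we integrate by parts in time. Hence

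$$|\mathcal J(U)|\le C\big(\|U_x\|_\infty+\varepsilon\|U\|_\infty+\varepsilon\|U_t\|_\infty\big).$$

Split $V$ by a smooth cutoff at $|X|\sim R$. By (19), the outer part contributes $O(1/R+\varepsilon)$. In the inner part, the term $\frac34\lambda\rho$ contributes $O(\varepsilon)$, and the series (21) converges uniformly. It remains to treat its terms one at a time.

*Step 4: oscillating potentials.* Put $\tilde r=\psi(D)^2r_{xx}$. Up to conjugation, we must consider

$$\mathcal J_1=\iint\eta We^{i(\kappa x-\omega t/\varepsilon)}\,r\,\overline{\tilde r},\qquad \mathcal J_2=\iint\eta We^{i(\kappa x-\omega t/\varepsilon)}\,\overline r\,\overline{\tilde r}.$$

Here $W$ includes the cutoff and may be evaluated at the limit value of $\lambda$.

Multiply $r$ by a time cutoff in $C_c^\infty(1,T)$ that equals $1$ on the support of $\eta$. By Lemma 1(b), both $r_x$ and $(\partial_t-i\varepsilon^{-1}\partial_x^2)r$ are then bounded in $L^2_{t,x}$. With an error $O(1/M)$, we may restrict the space-time Fourier transform of $r$ to

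$$|k|\le M,\qquad |\tau+k^2/\varepsilon|\le M.$$

We may also replace $\eta W$ by a Schwartz function $W_M(t,X)$ with spectrum in $[-M,M]^2$. The error tends to zero as $M\to\infty$, uniformly in $\varepsilon$.

After these replacements, only wavenumbers $k$ of $r$ with $|P_j(k)|\le C_M\varepsilon$ contribute to $\mathcal J_j$. If $P_j$ has no real root, nothing contributes for small $\varepsilon$.

Near a simple root $z$, the contributing wavenumbers satisfy $|k-z|\le C_M\varepsilon$. This part of $r$ is $\sqrt\varepsilon\,\tilde Be^{i\vartheta_z}$. The transform of $\tilde B$ is that of $B_z[r]$ restricted to

$$\{(\tau',k'):\ |k'|\le C_M,\ |\tau'+2zk'+\varepsilon k'^2|\le M\}.$$

The indicator functions of these sets converge in $L^2$. By (22), $\tilde B$ is uniformly bounded and tends to zero pointwise. Hence $\|W_M\tilde B\|_{L^2}\to0$, and simple roots contribute nothing in the limit.

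Near a double root $z$, the contributing wavenumbers of both $r$ and $\tilde r$ tend to $z$. We may therefore insert in front of both factors a smooth Fourier cutoff equal to $1$ near $z$, with an error that tends to zero. Apply the Cauchy–Schwarz inequality in $x$, pass to the limit, and shrink the cutoff to $\{z\}$. This gives

$$\limsup|\mathcal J_2|\le\int\eta\,\|W(t)\|_\infty\,z^2\psi(z)^2\,\nu_t(\{z\})\,dt.$$

*Step 5: conclusion.* Insert these bounds in (23) and let $R\to\infty$. We obtain a constant $C_1$, independent of $T$, $\psi$ and the sequence, such that

$$\int\psi^2d\nu_t\le\int\psi^2d\nu_1+C_1\int_1^t\sum_{z\in\mathcal Z}z^2e^{-z^2s}\psi(z)^2\nu_s(\{z\})\,ds.$$

Let $\psi$ decrease to the indicator of $\{\pm z\}$. Since $\int_1^\infty z^2e^{-z^2s}ds\le1$, Gronwall's inequality gives $\nu_t(\{\pm z\})\le e^{C_1}\nu_1(\{\pm z\})$.

Now let $\psi$ increase to $1$. We get $\nu_T(\mathbb R)\le1+2C_1e^{C_1}$. This is a contradiction if $C_0^2=2+2C_1e^{C_1}$. $\square$

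**Lemma 6.** *For $\lambda\in[\lambda_0,1]$ and every $n\ge1$, we have $\liminf_{\varepsilon\to0}\|\mathcal T^n\|_{L^2\to L^2}\ge3^n$.*

**Proof.** Let $B\in L^2$, and solve $\mathcal Lr=0$ on $[1,9^n]$ with $r(1)=\sqrt\varepsilon\,B(X)e^{i\vartheta_{12}}$. Along a subsequence, every $B_s[r]$ with $s\in\mathcal G$ converges weakly, both in space-time and at the final time. At $t=1$, the weak limit is $B$ for $s=12$ and zero otherwise.

Test the equation with $\sqrt\varepsilon\,\varphi(t,X)e^{-i(\kappa x-\omega t/\varepsilon)}$, where $\varphi\in C_c^\infty([1,9^n]\times\mathbb R)$. Moving all derivatives to the test function gives

$$(\kappa^2-\omega)\iint r\,\sqrt\varepsilon\,\varphi\,e^{-i(\kappa x-\omega t/\varepsilon)}\,dx\,dt=O(\varepsilon).\tag{24}$$

Now take $(\kappa,\omega)=(s,s^2)$, so that the terms of size $1/\varepsilon$ cancel. Insert (21) and $\operatorname{Re}r=\frac12(r+\bar r)$. By (24), only exact four-wave resonances survive in the limit. By Lemma 2, they are exactly the terms on the right of (15).

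The weak limits therefore solve (15), with the stated initial and final values. By (16) and weak lower semicontinuity, $\liminf\|\mathcal T^nr(1)\|_2\ge\|\mathcal K^nB\|_2$. Lemma 3 gives $\|\mathcal K^n\|\ge3^n$. $\square$

**Lemma 7.** *Every sequence $\varepsilon\to0$ has a subsequence, together with numbers $\lambda\in[\lambda_0,1]$ and $\beta\in(1,2)$, along which the following hold with uniform bounds.*

*(a) For $F\in Z([1,9])$, the problem $\mathcal Lr=F$, $r(1,x)=r(9,3x)$ has a unique solution, and $\|r\|_{Y([1,9])}\le C\|F\|_{Z([1,9])}$.*

*(b) The operator $\mathcal L$ has a bounded linear right inverse $\mathcal R:Z_\beta(9)\to Y_\beta(9)$.*

*(c) There is $\varphi\in Y_\beta(9)$ with $\mathcal L\varphi=0$ that does not vanish identically on any time interval $(0,T]$.*

**Proof.** Fix $n\ge1$ with $C_03^{-n/2}\le\frac14$, and put $\mathcal U(\lambda)=\mathcal T^n$. Dilation by $3^n$ has norm $3^{-n/2}$ on $L^2$. By Lemma 5,

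$$\mathcal U(\lambda)=\mathcal A(\lambda)+\mathcal F(\lambda),\qquad \|\mathcal A(\lambda)\|\le\tfrac14,$$

where $\mathcal F(\lambda)$ has uniformly bounded rank and norm.

We use an elementary fact. Suppose $\|\mathcal A\|\le\frac12$ and $\mathcal F$ has bounded rank and norm. Then $\det(1-(1-\mathcal A)^{-1}\mathcal F)$ is bounded. It is bounded away from zero exactly when $(1-\mathcal A-\mathcal F)^{-1}$ exists and is uniformly bounded.

*Choice of $\lambda$.* The formula

$$V=\tfrac32\lambda\Big(\sum_k\sqrt{\rho_k}\cos\big(\vartheta_k+\lambda\Theta_k+\operatorname{sgn}(k)l_k(\zeta_k)\big)\Big)^2$$

extends $V$ holomorphically to a complex neighborhood of $[0,1]$. Since $|\Theta_k|\le Ck^2t$, both $V$ and $V_x$ remain bounded for $t\ge1$ in a small such neighborhood. Complexify (11). By Lemma 1(a) and a Neumann series, $\mathcal U(\lambda)$ is holomorphic and uniformly bounded on a neighborhood independent of $\varepsilon$.

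Cover $[0,1]$ by finitely many discs with centers $\lambda_j\in[0,1]$, so small that $\|\mathcal U(\lambda)-\mathcal F(\lambda_j)\|\le\frac12$ on each. On each disc, form the determinant with $\mathcal F=\mathcal F(\lambda_j)$ and $\mathcal A=\mathcal U(\lambda)-\mathcal F$. By Montel's theorem, these determinants converge locally uniformly along a subsequence.

At $\lambda=0$ we have $V=0$ and $\|\mathcal U(0)\|\le3^{-n/2}$. So the limit on the first disc is not identically zero. By the elementary fact, this property passes to every overlapping disc. We can therefore fix $\lambda\in[\lambda_0,1]$ for which $(1-\mathcal U)^{-1}$ is uniformly bounded.

*Choice of $\beta$.* Apply the same argument to $\mathcal A/z$ and $\mathcal F/z$ for $|z|>1$. These determinants equal $1$ at $z=\infty$. After a further extraction, their limit has isolated zeros. Choose $\beta\in(1,2)$ so that no zero lies on $|z|=\beta^n$.

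The identities

$$(z-\mathcal T)^{-1}=(z^n-\mathcal U)^{-1}\sum_{j<n}z^j\mathcal T^{n-1-j},\qquad (z-\mathcal T)^{-1}=z^{-1}+z^{-1}\mathcal T(z-\mathcal T)^{-1}$$

now bound the resolvent of $\mathcal T$ on $L^2$ and on $H^1$, for $z=1$ and for $|z|=\beta$. The bound at $z=1$ and Lemma 1(b) give (a).

*Proof of (b).* In terms of $z_j=r_j(1)$, the equation $\mathcal Lr=F$ reads

$$z_{j-1}=\mathcal Tz_j+e_j,\qquad \|e_j\|_{H^1}\le C\|F_j\|_{Z([1,9])}.$$

Set $e_j=0$ for $j<0$. The resolvent is uniformly bounded on a fixed annulus around $|z|=\beta$. Its Laurent expansion $\sum_{q\in\mathbb Z}G_qz^{-q}$ has real coefficients and satisfies $\sum\|G_q\|\beta^{-q}\le C$. The formula $z_j=\sum_qG_qe_{j+q}$ solves the recursion and defines $\mathcal R$.

*Proof of (c).* Suppose $\mathcal U$ had no spectrum in $|z|>\beta^n$ for arbitrarily small $\varepsilon$ in the subsequence. Cauchy's formula would give $\|\mathcal U^j\|\le C\beta^{nj}$ for these $\varepsilon$ and all $j$. This contradicts Lemma 6 for a large fixed $j$.

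So for small $\varepsilon$, the operator $\mathcal U$ has an eigenvalue of finite multiplicity in $|z|>\beta^n$. The eigenspace is invariant under $\mathcal T$. Hence $\mathcal Tz_*=\Lambda z_*$ for some $|\Lambda|>\beta$ and some nonzero $z_*$ in the complexification of $H^1$. The real or the imaginary part of $z_j=\Lambda^{-j}z_*$ defines a nonzero $\varphi$. By forward uniqueness, it does not vanish on any $(0,T]$. $\square$

### 4.5 The nonlinear problem

Fix the subsequence, $\lambda$ and $\beta$ from Lemma 7. Write

$$\mathcal M(u^a+r)=\mathcal M(u^a)+\mathcal Lr+\mathcal Q(r),\qquad \mathcal Q(r)=i\big(q(r)\operatorname{Re}r\big)_{xx},$$

$$q(r)=\int_0^1\mathcal N'(\operatorname{Re}u^a+s\operatorname{Re}r)\,ds-V.$$

By (19), $q(0)$ and its first two space derivatives are $O(\varepsilon)$ for $t\ge1$. Since $Y$ is an algebra, for $r,r'$ in its unit ball we have

$$\|\mathcal Q(r)-\mathcal Q(r')\|_Z\le C\big(\varepsilon+\|r\|_Y+\|r'\|_Y\big)\|r-r'\|_Y.\tag{25}$$

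This uses only (19), which is scale invariant. So (25) also holds from $Y_\beta$ to $Z_\beta$, and from $Y_3$ to $Z_3$, with $Y_1$ norms inside the bracket.

Let $\chi(X)$ be a smooth cutoff, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Each derivative of $\chi$ in $x$ brings a factor $\varepsilon$. Hence $|[\mathcal L,\chi]r|\le C(|r|+|r_x|)$, and

$$\|[\mathcal L,\chi]r\|_{Z_3(T)}\le C\|r\|_{Y_1(T)},\qquad \|[\mathcal L,\chi]r\|_{Z_\beta(T)}\le C\sqrt T\,\|r\|_{Y_\beta(T)}.\tag{26}$$

For functions supported in $|X|\ge1$, we can cut off $V$ near $X=0$ without changing the equation. Lemma 1(c) then applies. We call this the *outer problem*.

**Lemma 8.** *For small $\varepsilon$ in the subsequence, there is a self-similar $\bar r$ with $\mathcal M(u^a+\bar r)=0$. With $\tilde r=(1-\chi)\bar r$,*

$$\|\bar r\|_{Y_1(9)}+\|\tilde r\|_{Y_3(9)}+\|\mathcal L\tilde r\|_{Z_3(9)}\le C\sqrt\varepsilon.\tag{27}$$

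Here and below, $\bar r$ is a name and does not denote a complex conjugate.

**Proof.** Since $dx=dX/\varepsilon$, estimate (19) gives $\|\mathcal M(u^a)\|_{Z([1,9])}\le C\sqrt\varepsilon$. Lemma 7(a), estimate (25) and the contraction principle give $\bar r$ and its bound. Next,

$$\mathcal L\tilde r+i\big(q(\bar r)\operatorname{Re}\tilde r\big)_{xx}=-(1-\chi)\mathcal M(u^a)-[\mathcal L,\chi]\bar r-i[\partial_x^2,\chi]\big(q(\bar r)\operatorname{Re}\bar r\big).$$

The right side is $O(\sqrt\varepsilon)$ in $Z_3(9)$. The second operator on the left has norm $O(\sqrt\varepsilon)$, both from $Y_3$ to $Z_3$ and from $Y_1$ to $Z_1$. By Lemma 1(c), this perturbed outer problem has a solution in $Y_3$, and the solution is unique in $Y_1$. This proves (27). $\square$

We now return to the interval $I$ and define the initial state. Put $T_1=\log(1/\varepsilon)$.

Let $\chi_1(y)$ be a smooth cutoff, equal to $1$ near $L/4$ and supported in $(L/6,L/3)$. Let $\chi_2(y)\ge0$ be a nonzero function in $C_c^\infty(L/3,L/2)$. For a real number $c_\ell$, set

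$$u^\ell=\chi_1\hat u^a+(1+i\varepsilon)c_\ell\chi_2,\qquad V^\ell=\tfrac32(\chi_1\operatorname{Re}\hat u^0)^2,\qquad \mathcal L^\ell=\mathcal L_{V^\ell}.$$

The function $u^\ell(0)$ is $1+i\varepsilon$ times a real function. It therefore corresponds to $v_0=0$ and a bounded slope $p_0$. Define

$$h_0(y)^2=1+2\int_{L/4}^yp_0\,dy'.$$

The packets contribute at most $C'\ell$ to this integral. The quantity $\int_0^{L/2}dy/h_0$ is decreasing in $c_\ell$ near zero, with derivative bounded away from zero uniformly in $\ell$. We can thus choose $|c_\ell|\le C'\ell$ so that

$$\int_0^{L/2}\frac{dy}{h_0}=\frac L2,\qquad |h_0-1|\le C'\ell\min(|x|,1).\tag{28}$$

The first identity says that the liquid fills a tank of the correct length.

For small $\ell$, the pair $(\chi_1\hat u^0,u^\ell)$ satisfies (19) on $(0,T_1]\times I$. Indeed, the errors from $\chi_1$ are exponentially small in $1/\ell$, and $|\partial_x^j(c_\ell\chi_2)|\le C'\ell^{1+j}$. So (25) holds for the operator $\mathcal Q^\ell$ defined from $u^\ell$ and $V^\ell$.

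**Lemma 9.** *There is $T_0\le1/9$, independent of $\varepsilon$ and $\ell$, with the following property. On $(0,T_1]\times I$, let*

$$\mathbb Y=Y_\beta(T_0)\cap Y([T_0,T_1]),\qquad \mathbb Z_*=Z_\beta(T_0)\cap Z([T_0,T_1]).$$

*Then $\mathcal L^\ell$ has a linear right inverse $\mathcal R^\ell:\mathbb Z_*\to\mathbb Y$ of norm at most $CT_1$. There is also $\varphi^\ell\in\mathbb Y$ of norm one with $\mathcal L^\ell\varphi^\ell=0$.*

**Proof.** Let $\tilde\chi(X)$ be smooth, equal to $1$ for $|X|\ge2$ and to $0$ for $|X|\le1$. Let $\mathcal R^{\rm out}$ be the solution operator of the outer problem for $V^\ell$ on $I$. On $(0,T_0]$, define

$$\mathcal R_0F=\chi\,\mathcal R(\mathbf 1_{|X|<2}F)+\tilde\chi\,\mathcal R^{\rm out}(\mathbf 1_{|X|\ge2}F),$$

where sources are extended by zero. We have $V^\ell=V$ on the support of $\chi$. By (26) and its analogue for $\tilde\chi$,

$$\mathcal L^\ell\mathcal R_0=1+O(\sqrt{T_0})\quad\text{on }Z_\beta(T_0).$$

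For small $T_0$, a Neumann series gives a uniformly bounded right inverse $\mathcal R^\ell$ on $(0,T_0]$.

Normalize $\varphi$ from Lemma 7(c) in $Y_\beta(T_0)$. The function $(1-\chi)\varphi$ solves the outer problem on $\mathbb R$ with source $-[\mathcal L,\chi]\varphi$. So its norm is $O(\sqrt{T_0})$. Consequently

$$\chi\varphi-\mathcal R^\ell[\mathcal L,\chi]\varphi$$

lies in the kernel of $\mathcal L^\ell$ and has norm at least $1-C\sqrt{T_0}>0$.

Continue all solutions forward from $T_0$. The bounds on $V^\ell$ carry the factor $e^{-t}$, so (12) gives

$$\sup_{[T_0,T_1]}\|r\|_2\le C\big(\|r(T_0)\|_2+\sqrt{T_1}\,\|F\|_{Z([T_0,T_1])}\big).$$

Lemma 1(b), applied on overlapping intervals of bounded length, gives the bound $CT_1$. $\square$

**Proof of Theorem 1.** It suffices to prove the conclusion for all small $\varepsilon$ in the subsequence of Lemma 7. The required smallness will not depend on $g,L,H_{\max},\Delta$, and $C_*$ will not depend on the subsequence. If no $\mathrm{Oh}_0$ existed, applying this to a sequence of counterexamples would give a contradiction.

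*Step 1: the residual.* Let $\eta(t)$ be a smooth cutoff, equal to $1$ for $t\le T_0/2$ and to $0$ for $t\ge T_0$. Put

$$r_*=\eta\chi\bar r,\qquad u_*=u^\ell+r_*.$$

For $t\le T_0/2$ and $|X|<3$, we have $u_*=u^a+\bar r-\tilde r$. In this region

$$\mathcal M(u_*)=-\mathcal L\tilde r+\mathcal Q(\bar r-\tilde r)-\mathcal Q(\bar r).$$

For $|X|\ge3$ or $t\ge T_0$, we have $\mathcal M(u_*)=\mathcal M(u^\ell)$. On $[T_0/2,T_0]$, each of $\mathcal M(u^\ell)$, $\mathcal L^\ell r_*$ and $\mathcal Q^\ell(r_*)$ is $O(\sqrt\varepsilon)$ in $Z$. By (19), (25) and (27),

$$\|\mathcal M(u_*)\|_{\mathbb Z_*}\le C\sqrt\varepsilon.\tag{29}$$

*Step 2: the terms (10).* Let $u=u_*+r$ with $\|r\|_{\mathbb Y}\le1$, and define $h$ by (9). Then $u$ is bounded and $\int_0^t\|u_x\|_\infty\,ds\le C'\sqrt t$. By (28),

$$|h-1|\le C'\ell\,d_1,\qquad d_1=\min(|x|,1)+\sqrt t.\tag{30}$$

Hence

$$|\mathcal S(u)|\le C'\ell\Big(d_1\big(|u_{xx}|+|u_x|^2\big)+|u_x|+\ell|u|\Big).$$

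We claim that the bracket is bounded by $C'$ in $\mathbb Z_*$. The term $\ell|u|$ is bounded in $L^\infty L^2$. For the other terms, split $u=u^\ell+r_*+r$.

* The contribution of $u^\ell$ is at most $C'd^{-1}$, which belongs to $Z_3(T_0)$ and to $Z([T_0,T_1])$.
* The contribution of $r$ is controlled by $\|r\|_{\mathbb Y}$.
* For $r_*$, the first derivative belongs to $Z_3$. By (27) and self-similarity, $|\bar r_{xx}|+|\bar r_x|^2$ has norm at most $C3^{-n}$ in $L^2([1,9]\times\{|X|\ge3^{n+1}\})$. After the $j$-th rescaling, the weight $d_1$ is at most $C\min(3^{-j}(|x|+1),1)$. Summing over annuli gives the bound $C'(j+1)3^{-j}\le C'\beta^{-j}$.

For two functions $r,r'$ in the unit ball, the corresponding levels differ by at most $C'\ell\sqrt t\,\|r-r'\|_{\mathbb Y}$. Moreover, $\sqrt t(|u_{xx}|+|u_x|^2)$ is bounded in $\mathbb Z_*$. Every other term in the difference of the expressions (10) contains $r-r'$ and a coefficient $O(\ell)$. Thus

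$$\|\mathcal S(u_*+r)\|_{\mathbb Z_*}\le C'\ell,\qquad \|\mathcal S(u_*+r)-\mathcal S(u_*+r')\|_{\mathbb Z_*}\le C'\ell\,\|r-r'\|_{\mathbb Y}.\tag{31}$$

*Step 3: a continuum of solutions.* For $|\tau|\le\varepsilon$, consider the equation

$$r=\tau\varphi^\ell+\mathcal R^\ell\Big(\mathcal S(u_*+r)-\mathcal M(u_*)-\mathcal Q^\ell(r_*+r)+\mathcal Q^\ell(r_*)\Big).$$

On the ball $\|r\|_{\mathbb Y}\le\varepsilon^{1/3}$, the right side has norm at most $\varepsilon+CT_1\sqrt\varepsilon+C'\ell$. Its Lipschitz constant is at most $CT_1\varepsilon^{1/3}+C'\ell$. This follows from (25), (29), (31) and Lemma 9. For small $\varepsilon$ and then small $\ell$, there is a fixed point.

The function $u=u_*+r$ solves (9) on $(0,T_1]$. As $t\to0$, it converges in $L^2$ to $u^\ell(0)$, which does not depend on $\tau$. Different values of $\tau$ give different solutions, because

$$\tau\varphi^\ell=r-\mathcal R^\ell\mathcal L^\ell r.$$

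Since $v_{xx}\in L^1(0,T_1;L^2)$, the level $h$ is continuous with values in $H^1$ down to $t=0$. Equations (7) imply that $(p-hh_y)/h^3$ is constant in time. It vanishes initially, so $p=hh_y$.

Extend the solution periodically, with $p,v$ odd and $h$ even. For $t>0$, the pair $(p,v)$ solves a uniformly parabolic system with Hölder continuous leading coefficients. The lower-order terms are at most quadratic in $(p_y,v_y)$, which is locally in $L^6_{t,y}$. The $L^q$ and Schauder estimates [21, Chapter VII], together with $h_y=p/h$ and $h_t=-h^2v_y$, show by the usual bootstrap that the solution is $C^\infty$ for $t>0$.

*Step 4: continuation for all time.* By Lemma 4 and the choice of $T_1$, we have $\|u(T_1)\|_{H^1}\le2\varepsilon^{1/3}$. With (30), this gives

$$E(T_1)\le C\ell\varepsilon^{5/3}+C'\ell^2.$$

Suppose the solution exists up to a time $t_0\ge T_1$ and $\|u(t_0)\|_{H^1}\le\varepsilon^{1/4}$. Then $E(t_0)\ge c\varepsilon\ell\|u(t_0)\|_2^2$. By (5), $E$ does not increase, so $\|u(t_0)\|_2\le C\varepsilon^{1/3}$ for small $\ell$.

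The first identity in (28) is conserved, so $h(t_0)=1$ at some point. Since $(h^2)_y=2p$, it follows that $|h(t_0)-1|\le C'\sqrt\ell$.

Restart (9) at $t_0$. On the unit ball of $Y([t_0,t_0+1])$, the map $\mathcal S$ has norm and Lipschitz constant at most $C'\sqrt\ell$. Lemma 1(b) with $V=0$ and the contraction principle extend the solution to $t_0+1$, with $Y$ norm at most $C\varepsilon^{1/4}$. The second estimate in Lemma 1(b) gives

$$\|u(t_0+1)\|_{H^1}\le C\varepsilon^{1/3}+C\varepsilon^{3/4}+C'\sqrt\ell\le\varepsilon^{1/4}.$$

The constants do not depend on $t_0$. By induction the solution is global, and it is smooth as in Step 3.

*Step 5: the stated bounds.* For small $\varepsilon$, we have $|u|\le\sup|\hat u^0|+1$ at all times. By (19), this is bounded by an absolute constant. Hence $|p|\le C_*\sqrt{\mathrm{Oh}}$, and $v$ is bounded.

We also have $\sup_t\|u(t)\|_2\le C'$. In the original variables this gives

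$$\sup_t\big(\|h-1\|_{H^1}+\|v\|_2\big)\le C'\sqrt\ell.$$

For small $\ell$, this yields the bound by $\Delta$ and the inequalities $0<h<H_{\max}$.

By (19) and the definition of $Y_1$, the derivative $u_x$ is square integrable down to $t=0$. The change from the mass coordinate to the position is bi-Lipschitz and depends continuously on time. It therefore produces regular solutions. They are distinct, because each solution determines its own mass coordinate. Finally, $h_0$ is Lipschitz, and it is smooth except at the points with $y=L/4$ and $y=3L/4$. $\square$

## 5 Concluding Remarks

The stability estimate of [1] holds for every value of the surface tension coefficient, but uniqueness in its state space does not. Spill-free regular solutions are unique when $\sigma H_{\max}\le\mu^2$. For small Ohnesorge number, uniqueness fails arbitrarily close to the equilibrium, and the four measurements used by the controller cannot tell the solutions apart. In that regime, a well-posedness theory needs a stronger restriction on the state, such as the slope bound (6).

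Several questions remain open. We do not know the largest Ohnesorge number at which uniqueness fails. We do not know whether every smooth initial state in the stability region of [1] has a global smooth solution. It would also be interesting to find non-symmetric examples in which the motion of the tank itself is not unique.
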